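\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Optimal Rates for Concordance-Assisted Learning with Discrete Covariates: From Root-$n$ through Cube-Root to the Identification Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear treatment rule ranks patients by a score. Concordance-assisted learning (CAL) estimates this score when the treatment contrast is an unknown increasing function of it. If all covariates are discrete, the coefficients are only partially identified. In this paper, we determine how accurately they can be learned. The covariates may be high dimensional and dependent, provided that each value keeps a fixed positive probability given the other covariates. For all but a vanishing fraction of the coefficient vectors on $s$ active covariates, we give an explicit formula for the optimal error, exact up to a factor $e^{o(s)}$. As the sample size grows, the error passes through several regimes. For fair binary covariates it is first $n^{-1/2}$, then $(2^sn)^{-1/3}$, then follows a third curve, and finally stops at $3^{-s}$. The rate is attained by a reweighted concordance test that needs no knowledge of the link or the covariate distribution. The same test gives finite-sample confidence sets that are nearly optimal for every design. We also prove that CAL itself misses the optimal rate by a power of $n$ for unbalanced covariates.
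\end{abstract}

\section{Introduction}
\label{sec:intro}

A treatment that helps one patient may harm another, so the decision should depend on the patient's covariates. Let $(Y_i,X_i,A_i)$, $i=1,\dots,n$, be i.i.d.\ outcomes, covariates in $\mathbb R^d$ and binary treatments. Without unmeasured confounding, the best rule treats exactly those patients whose \emph{contrast}
\[
D(x)=E[Y\mid A=1,X=x]-E[Y\mid A=0,X=x]
\]
is positive. Concordance-assisted learning (CAL), due to \citet{CAL}, assumes that
\begin{equation}\label{eq:model}
D(x)=Q(\beta^{*T}x),\qquad \|\beta^*\|_2=1,
\end{equation}
for an unknown increasing link $Q$. Given the propensity score $\pi$ and a baseline function $v$, the pseudo-outcome
\[
w_i=\frac{\{Y_i-v(X_i)\}\{A_i-\pi(X_i)\}}{\pi(X_i)\{1-\pi(X_i)\}}
\]
has conditional mean $D(X_i)$. CAL maximizes
\begin{equation}\label{eq:cal}
\hat C(\beta)=\frac1{n(n-1)}\sum_{i\ne l}(w_i-w_l)\one(\beta^TX_i>\beta^TX_l).
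\end{equation}

With continuous covariates, estimators of this kind are well studied. CAL and the maximum rank correlation estimator of \citet{Han} are root-$n$ consistent \citep{Sherman,CAL}, and \citet{FHLZ} treated rank estimators in growing dimension. For sparse problems, \citet{SCAL} replaced the indicator in \eqref{eq:cal} by a hinge loss, and \citet{SMCAL} replaced it by a sigmoid. \citet{Dai} obtained an $n^{-1/3}$ bound for sparse monotone index models under an identifiability condition, which they verified for Gaussian mixtures.

Many covariates used in treatment decisions, such as genotypes and questionnaire items, are discrete. A small change of $\beta^*$ then leaves the order of the patients unchanged, and point identification generally fails \citep{BH}. Econometricians have studied the resulting identified sets and inference on them in fixed dimension \citep{Komarova,ChenLee,KKN23,KKN26}. In high dimensions, \citet{SMCAL} gave a separate analysis of smoothed CAL (SMCAL) for discrete covariates, concluding that the patients are eventually ranked correctly. That analysis treats the smallest gap between two scores as a constant and gives no rate for the active coefficients. For a typical $\beta^*$ with $s$ nonzero entries, however, the gap is exponentially small in $s$. This leaves open how well $\beta^*$ can be learned, and what happens between the continuous theory and the discrete one.

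We answer this question. From the law of the active covariates we compute a decreasing function $m(N)$, and we prove that the optimal error for a typical $\beta^*$ is
\[
\frac{e^{o(s)}}{N_n},\qquad N_n=\min\{N\ge1: n\,m(N)\le N^2\}.
\]
When $\log n$ is of order $s$, this determines the exact power of $n$. For independent fair binary covariates, the error is $n^{-1/2}$ up to $n=4^s$ and $(2^sn)^{-1/3}$ from there to $n=2^{7s/2}$. It then follows a third curve down to $3^{-s}$, the radius of the identified set.

Our results differ from the discrete analysis of \citet{SMCAL} in three ways. First, they concern all the coefficients and come with a matching lower bound. Second, they allow dependent covariates and need no symmetry condition. Third, they use a different statistic, in which the pairs of patients receive unequal weights. Some change is necessary: we show that the equal weights in \eqref{eq:cal} can lose a power of $n$.

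Several ideas come from elsewhere. Estimation by testing is due to Le Cam and \citet{Birge}, and linear tests between convex hypotheses were developed by \citet{GJN}. \citet{RosenUra} used hyperplane arrangements for finite-sample inference in the maximum score model. Second moment calculations for nearly equal subset sums go back to \citet{KKLO}. For i.i.d.\ covariates, our exponent is an analogue over the reals of the expurgated exponent of linear source codes \citep{Csiszar}; see also \citet{BargForney}.

Section~\ref{sec:meth} describes the model and the procedure. Section~\ref{sec:rates} contains the main results. Section~\ref{sec:iid} evaluates the rate for independent covariates and compares it with CAL. All proofs are in the supplementary material.

\section{Methods}
\label{sec:meth}

\subsection{The Model Set-up}

We take $\pi$ to be known, as in a randomized trial, and $v$ to be fixed. Then
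\[
w_i=Q(\beta^{*T}X_i)+\xi_i,\qquad E[\xi_i\mid X_i]=0,
\]
where $Q$ is nondecreasing. Let $S$ be the support of $\beta^*$ and let $s=|S|$. We are given an upper bound $\bar s$ with $s\le\bar s\le d$, and we set
\[
\mathcal B=\{\beta\in\mathbb R^d:\|\beta\|_2=1,\ \|\beta\|_0\le\bar s\}.
\]

\begin{assumption}\label{asm:A}$ $

(A1) $E[e^{t\xi_i}\mid X_i]\le e^{\sigma^2t^2/2}$ for all $t$, where $\sigma$ is known.

(A2) $Q(u)-Q(u')\ge c_1(u-u')$ for all $u>u'$ in the convex hull of the range of $\beta^{*T}X$, where $c_1>0$.
\end{assumption}

Lower bounds are proved in the \emph{Gaussian trial}. Here $\pi=1/2$, $v=0$ and $Y=(A-\frac12)\{D(X)+\xi\}$, with $\xi\sim N(0,\sigma^2)$ independent of $(X,A)$. In this trial $w=D(X)+\xi$ and $A$ is independent of $(X,w)$, so the pairs $(X_i,w_i)$ are sufficient.

\subsection{Reweighted Concordance}

Let $\mathbf X$ be the design matrix. A candidate $\beta$ asserts that the vector of contrasts belongs to the cone
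\[
\mathcal K_\beta=\{q\in\mathbb R^n: q_i\le q_l\text{ whenever }\beta^TX_i\le\beta^TX_l\}.
\]
The projection $\Pi_\beta$ onto this cone is isotonic regression. To test $\beta$ against a competitor $b$, we use the part of the competitor's score that the order of $\beta$ cannot explain:
\[
\ba(\beta,b)=\mathbf Xb-\Pi_\beta\mathbf Xb.
\]
This vector lies in the polar cone of $\mathcal K_\beta$. Hence $\langle\ba(\beta,b),w\rangle$ is a nonnegative combination of the differences $w_i-w_l$ over pairs with $\beta^TX_i\le\beta^TX_l$. It is a weighted measure of discordance, and a large value is evidence against $\beta$.

\begin{algorithm}[h]
\caption{Reweighted Concordance}
\begin{algorithmic}[1]
\STATE For a level $\alpha\in(0,1)$, set $\lambda^2=8\sigma^2\{6\bar s\log(2nd)+\log(1/\alpha)\}$.
\STATE Form $\hat{\mathcal C}=\{\beta\in\mathcal B:\langle\ba(\beta,b),w\rangle\le\lambda\|\ba(\beta,b)\|_2\text{ for all }b\in\mathcal B\}$.
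\STATE Let $\hat\beta$ be a sparsest member of $\hat{\mathcal C}$, or any point of $\mathcal B$ if $\hat{\mathcal C}$ is empty.
\end{algorithmic}
\end{algorithm}

Step 2 is an exhaustive search. We make no claim of polynomial running time.

\section{Convergence Rates of the Estimated Coefficients}
\label{sec:rates}

\subsection{Arbitrary Covariates}
\label{ssec:arb}

In this subsection the covariates are arbitrary, and all probabilities are conditional on them. The relevant measure of separation is
\[
\Delta(\beta)^2=\|\ba(\beta,\beta^*)\|_2^2=\min_{G\text{ nondecreasing}}\sum_{i=1}^n\{\beta^{*T}X_i-G(\beta^TX_i)\}^2.
\]
The procedure never estimates the link, so its stochastic error has no nonparametric term.

\begin{lemma}\label{lem:noise}
Under (A1), with probability at least $1-\alpha$,
\[
|\langle\ba(\beta,b),\xi\rangle|\le\lambda\|\ba(\beta,b)\|_2\qquad\text{for all }\beta,b\in\mathcal B.
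\]
\end{lemma}

\begin{theorem}[Confidence Sets for Every Design]\label{thm:cs}
Assume (A1).

(a) On the event of Lemma~\ref{lem:noise}, $\hat{\mathcal C}$ contains every $\beta\in\mathcal B$ with $(D(X_i))_{i\le n}\in\mathcal K_\beta$. In particular, it contains $\beta^*$.

(b) On the same event, if (A2) holds, then $\Delta(\beta)\le2\lambda/c_1$ for every $\beta\in\hat{\mathcal C}$.

(c) In the Gaussian trial, let $\mathcal C$ be any confidence set with coverage $1-\alpha$ for all indices in $\mathcal B$ and all nondecreasing links. If the true link is $c_2$-Lipschitz, then for every $\beta\in\mathcal B$,
\[
P(\beta\in\mathcal C)\ge1-\alpha-c_2\Delta(\beta)/(2\sigma).
\]
\end{theorem}

Thus no valid procedure can reliably exclude a candidate with $\Delta(\beta)\ll\sigma$, while ours excludes all candidates with $\Delta(\beta)\gg\lambda$ at once. It remains to relate $\Delta(\beta)$ to $\|\beta-\beta^*\|_2$.

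\subsection{Discrete Cases}
\label{ssec:disc}

From now on $s\to\infty$. The quantities $n,d,\bar s$ and the law of $X$ may depend on $s$, while $\sigma$ and $c_1$ are fixed. We take $\alpha=1/s$. Let $\mu$ be the uniform distribution on the unit vectors supported on $S$.

\begin{assumption}\label{asm:B}$ $

(B1) Each covariate takes values in a fixed finite set $\X\subset\mathbb Z$ with $|\X|\ge2$. Given all the other covariates, it takes each value in $\X$ with probability at least $\kappa$, for a fixed $\kappa>0$.

(B2) $\bar s\log(nd)=e^{o(s)}$.
\end{assumption}

\begin{remark}
(B1) is known in statistical physics as finite energy. It covers independent covariates with different frequencies bounded away from zero, Markov chains with transition probabilities bounded away from zero, and Ising models with bounded local fields. It is preserved under mixing, so latent subpopulations are allowed. When $\log n\asymp s$, (B2) permits $d=\exp(n^{o(1)})$.
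\end{remark}

Let $p$ be the probability mass function of $X_S$. List the profiles in $\X^s$ as $x_{(1)},x_{(2)},\dots$, so that their probabilities satisfy $p_1\ge p_2\ge\cdots$. Ties are broken arbitrarily. For an integer $N\ge1$, give each difference $z$ the weight
\[
\omega_N(z)=\sum_{i<j\le N}p_j\,\one(x_{(j)}-x_{(i)}=z),
\]
where indices never exceed $|\X|^s$. Let $\omega_{N,1}\ge\omega_{N,2}\ge\cdots$ be these weights in decreasing order, followed by zeros. Define
\begin{equation}\label{eq:m}
m(N)=\sum_{j>N}p_j+\frac1N\sum_{k>N}\omega_{N,k},\qquad
N_n=\min\{N\ge1:n\,m(N)\le N^2\}.
\end{equation}
We have $m\le1$, and $m$ is nonincreasing. Indeed, passing from $N$ to $N+1$ removes $p_{N+1}$ from the first term and adds less than $p_{N+1}$ to the second.

\begin{remark}
The idea behind \eqref{eq:m} is as follows. The link can absorb a change of size $1/N$ in $\beta^*$, except at profiles whose score is within about $1/N$ of the score of a more likely profile. Only about $N$ profiles can avoid such a collision, which gives the first term. Among the $N$ likeliest profiles, each difference causes a collision with chance about $1/N$. All pairs with the same difference collide together, so a collection of far fewer than $N$ differences typically contributes nothing, however heavy it is. This explains the deletion in the second term. The change is detectable when $n\,m(N)/N^2$ is large.
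\end{remark}

The main step is to show that collisions reveal a change in \emph{every} direction.

\begin{lemma}\label{lem:key}
Assume (B1) and fix $\gamma>0$. Let $N\ge e^{2\gamma s}$ satisfy $m(N)>0$, and put $\delta=e^{\gamma s}/N$. The following holds with $\mu$-probability tending to one. For every unit vector $\beta$ supported on $S$ with $\|\beta-\beta^*\|_2\ge s^3\delta$, and every nondecreasing $G$,
\[
P_X\{|\beta^{*T}X-G(\beta^TX)|\ge\delta/4\}\ge e^{-\gamma s}m(N).
\]
\end{lemma}

Fix $c_2>c_1$, and let $\mathcal Q$ be the class of links whose difference quotients all lie in $[c_1,c_2]$.

\begin{theorem}[Optimal Error Rate in Discrete Cases]\label{thm:main}
Suppose that Assumption~\ref{asm:B} holds, and fix $\gamma>0$.

(a) There are sets $\Theta_s$ with $\mu(\Theta_s)\to1$ such that
\[
P\big(\|\hat\beta-\beta^*\|_2\le e^{\gamma s}/N_n\big)\to1,
\]
uniformly over $\beta^*\in\Theta_s$ and all links and error distributions satisfying Assumption~\ref{asm:A}. The bound holds simultaneously for all $s$-sparse members of $\hat{\mathcal C}$.

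(b) In the Gaussian trial, every estimator $\tilde\beta$, even one that knows $S$ and the law of $X$, satisfies
\[
\int\sup_{Q\in\mathcal Q}P_{\beta^*,Q}\big(\|\tilde\beta-\beta^*\|_2>e^{-\gamma s}/N_n\big)\,\mu(d\beta^*)\to1.
\]
\end{theorem}

\begin{remark}
The proof of (a) uses $c_1$ and $\sigma$ only through $\lambda/c_1=e^{o(s)}$. Since $|\beta^{*T}X|=O(\sqrt s)$, it also covers bounded links such as the logistic function.
\end{remark}

\begin{remark}
Exceptional coefficient vectors do exist. For binary covariates, the unit vectors proportional to $(3^{-j})_{j\le s}$ and $(4^{-j})_{j\le s}$ induce the same order and stay a constant distance apart. No confidence set that is valid for all increasing links can separate them.
\end{remark}

Lemma~\ref{lem:key} also gives the limit at which more data stop helping. For a strictly increasing link, let $\mathcal I$ be the set of unit vectors $\beta$ supported on $S$ such that $D(x)$ is a nondecreasing function of $\beta^Tx$. Write $\X-\X$ for the set of differences of elements of $\X$.

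\begin{corollary}\label{cor:id}
Under (B1), in $\mu$-probability,
\[
\frac1s\log\sup_{\beta\in\mathcal I}\|\beta-\beta^*\|_2\to-\log|\X-\X|.
\]
\end{corollary}

\section{Independent Covariates and Comparison with CAL}
\label{sec:iid}

In this section the active covariates are i.i.d.\ with a fixed positive mass function $p_0$ on $\X$, and $s^{-1}\log n\to a\in(0,\infty)$. We write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy.

\subsection{The Exact Exponent}

For $r\ge0$, define
\begin{equation}\label{eq:E}
\mathcal E(r)=\min\big\{\mathrm{KL}(\tau\|p_0)+[r-H(U'\mid U)]_+\ :\ H(U-U')\ge r\big\}.
\end{equation}
The minimum is over exchangeable pairs $(U,U')$ with values in $\X^2$, and $\tau$ is their common marginal. The function $\mathcal E$ is nondecreasing, and it is infinite exactly when $r>\log|\X-\X|$.

\begin{theorem}[Error Exponent]\label{thm:iid}
We have
\[
s^{-1}\log N_n\to\rho(a):=\sup\{r\ge0:2r+\mathcal E(r)\le a\}.
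\]
Hence the optimal error in Theorem~\ref{thm:main} is $e^{-s\rho(a)+o(s)}$.

Let $H_{1/2}=2\log\sum_x\sqrt{p_0(x)}$. Let $\tilde U,\tilde U'$ be independent with law proportional to $\sqrt{p_0}$, and put $r_1=H(\tilde U)$ and $r_2=H(\tilde U-\tilde U')>r_1$. Then:

(i) $\rho(a)=a/2$ if and only if $a\le2H(p_0)$;

(ii) $\rho(a)=(a+H_{1/2})/3$ whenever this number lies in $[r_1,r_2]$;

(iii) $\rho(a)=\log|\X-\X|$ for all sufficiently large $a$.
\end{theorem}

Every $p_0$ therefore has a cube-root regime. Table~\ref{tab:binary} gives the whole curve for fair binary covariates.

\begin{table}[h]
\caption{Optimal error for fair binary covariates, up to $e^{o(s)}$. Here $h$ is the binary entropy in bits.\label{tab:binary}}
\begin{center}
\begin{tabular}{ll}
Sample size & Optimal error\\\hline
$n\le4^s$ & $n^{-1/2}$\\
$4^s\le n\le2^{7s/2}$ & $(2^sn)^{-1/3}$\\
$n=2^{\{2h(t)+3t\}s}$, $\ 1/2\le t\le2/3$ & $2^{-\{h(t)+t\}s}$\\
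$n\ge(9\cdot2^{2/3})^s$ & $3^{-s}$
\end{tabular}
\end{center}
\end{table}

\subsection{Suboptimality of CAL}

In \eqref{eq:cal}, a patient whose score crosses that of a very common profile changes rank by a large amount. This patient's error term then receives too much weight. The effect is governed by $H_2=-\log\sum_xp_0(x)^2$, which is smaller than $H(p_0)$ unless $p_0$ is uniform.

\begin{theorem}[Lower Bound for CAL]\label{thm:cal}
Let $p_0$ be nonuniform and let $2H_2<a<3H(p_0)-H_2$. Consider the Gaussian trial with $d=s$, $Q(u)=u$ and $\beta^*\sim\mu$. For every $r>(a+H_2)/3$, with probability bounded away from zero, every unit maximizer of \eqref{eq:cal} is farther than $e^{-rs}$ from $\beta^*$.
\end{theorem}

In this range $(a+H_2)/3<\min\{a/2,H(p_0)\}\le\rho(a)$. So CAL loses a power of $n$, even with the correct support and exact optimization.

\section{Conclusions}
\label{sec:conc}

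We have determined the optimal error for the coefficients of a monotone index treatment model with discrete covariates, through the whole passage to partial identification. One reweighted concordance procedure attains it under every covariate distribution satisfying (B1). The result is exact up to $e^{o(s)}$, so it is informative when $\log n$ is at least of order $s$. We have not determined the subexponential factors, and we do not know whether the whole curve can be attained in polynomial time.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs}

The positive constants $c,C$ do not depend on $s$, and in asymptotic arguments $s$ is sufficiently large. We identify vectors supported on $S$ with vectors in $\mathbb R^s$. We represent $\beta^*\sim\mu$ as $g/\|g\|_2$ with $g\sim N(0,I_s/s)$. Let $x^-=\min\X$, $x^+=\max\X$ and $\ell=x^+-x^-$. We use three elementary facts.

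(F1) A family of $k$ linear forms on $\mathbb R^j$ has at most $\sum_{i\le j}2^i\binom ki\le(2k+1)^j$ sign vectors in $\{-1,0,1\}^k$.

(F2) For a nonzero $z\in\mathbb Z^s$, the density of $g^Tz$ is at most $\sqrt s$, and $\mu(|\beta^Tz|\le\delta)\le\sqrt s\,\delta$. For linearly independent $z,z'\in\mathbb Z^s$, the density of $(g^Tz,g^Tz')$ is at most $s$, because their Gram determinant is a positive integer.

(F3) A nonzero vector has at most $|\X|^2$ multiples in $(\X-\X)^s$.

We begin with a lemma needed for Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:pairs}
If $m=m(N)>0$, there is a symmetric probability distribution $J$ on $\X^s\times\X^s$ such that, for all $x,x',z$,
\[
J(x,x')\le\frac{p(x)}{Nm},\qquad\sum_{y}J(x,y)\le\frac{2p(x)}m,\qquad \sum_{y-y'=z}J(y,y')\le\frac1N.
\]
\end{lemma}

\begin{proof}
We construct weights $0\le W(j,i)\le p_j/N$ on pairs $i<j$ with three properties. Their total $|W|$ is at least $m/2$. Each index belongs to at most $2N$ pairs of positive weight. Each difference $x_{(j)}-x_{(i)}$ carries total weight at most $|W|/N$.

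One of the two terms of $m$ in \eqref{eq:m} is at least $m/2$. If it is the first, put $W(j,i)=p_j/N$ for $j>N$ and $j-N\le i<j$. Then $|W|=\sum_{j>N}p_j$, and each difference occurs at most once for each $j$. If it is the second, put
\[
W(j,i)=\frac{p_j}N\min\Big\{1,\frac{\omega_{N,N}}{\omega_N(x_{(j)}-x_{(i)})}\Big\},\qquad i<j\le N.
\]
Then $|W|=\omega_{N,N}+N^{-1}\sum_{k>N}\omega_{N,k}$, and each difference carries at most $\omega_{N,N}/N$.

Let $J$ give mass $W(j,i)/(2|W|)$ to each of the two orderings of the pair. Since $p_j\le p_i$, the three bounds follow.
\end{proof}

\subsection{Proofs of Section \ref{ssec:arb}}

We use two standard properties of isotonic regression \citep[Chapter 1]{RWD}. Each fitted value is a maximum of minima of averages over intervals of the order. Also, the residuals sum to zero on each level set of the fit.

\begin{proof}[Proof of Lemma \ref{lem:noise}]
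By (F1), the vectors $\beta\in\mathcal B$ induce at most $(3dn^2)^{\bar s}$ weak orders on the sample. Fix one of them, and fix a set of $\bar s$ coordinates containing the support of $b$. There are at most $n^2$ interval averages of $\mathbf Xb$, each linear in $b$. Once the signs of their pairwise differences are fixed, $\ba(\beta,b)$ is a linear function of $b$. By (F1) again, all the vectors $\ba(\beta,b)$ lie in a union of at most $(3dn^2)^{\bar s}(3dn^4)^{\bar s}$ subspaces of dimension at most $\bar s$.

The unit sphere of each subspace has a $1/2$-net of size at most $5^{\bar s}$. So the projection of $\xi$ onto it has norm above $\lambda$ with probability at most $5^{\bar s}e^{-\lambda^2/(8\sigma^2)}$. Since $45d^2n^6\le(2nd)^6$, a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cs}]
Let $u=\mathbf X\beta^*$ and $q=Q(u)$, with $Q$ applied entrywise. If $q\in\mathcal K_\beta$, then $\langle\ba(\beta,b),q\rangle\le0$ for every $b$. This gives (a).

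For (b), let $\bar u=\Pi_\beta u$ and $\ba=u-\bar u$. The residuals sum to zero on the level sets of $\bar u$, so $\langle\ba,Q(\bar u)\rangle=0$. Hence $\langle\ba,q\rangle=\langle u-\bar u,Q(u)-Q(\bar u)\rangle\ge c_1\|\ba\|_2^2$. If $\beta\in\hat{\mathcal C}$, then
\[
\lambda\|\ba\|_2\ge\langle\ba,w\rangle\ge c_1\|\ba\|_2^2-\lambda\|\ba\|_2.
\]

For (c), note that $Q(\bar u)\in\mathcal K_\beta$ is the mean vector of a model with index $\beta$. In that model, $\mathcal C$ contains $\beta$ with probability at least $1-\alpha$. By Pinsker's inequality, its total variation distance from the true model is at most $\|Q(u)-Q(\bar u)\|_2/(2\sigma)\le c_2\Delta(\beta)/(2\sigma)$.
\end{proof}

\subsection{Proofs of Section \ref{ssec:disc}}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Write $m=m(N)$ and take $J$ from Lemma~\ref{lem:pairs}. We construct $O(s)$ measures on pairs with nearly equal scores. We then show that every distant $\beta$ reverses a polynomially large part of one of them.

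\emph{Step 1: the measures.} Split the coordinates into blocks $I_1,\dots,I_K$ whose sizes differ by at most one. Choose the constant $K\ge4$ so large that
\[
\Lambda:=2\kappa^{-6\lceil s/K\rceil}\le e^{\gamma s/2}.
\]
Fix $k\in\{2,\dots,K\}$. Let $B=I_1\cup I_k$, let $R$ be one further block, and let $T$ be the remaining coordinates.

Draw a pair from $J$ and keep its coordinates in $T$. Replace the coordinates of both members in $R$ by independent uniform elements of $\{x^-,x^+\}$, and replace those in $B$ by $x^-$. Let $z$ be the difference of the resulting pair. It vanishes on $B$ and has the same law as $-z$. For $j\in B$ and $\epsilon=\pm1$, change coordinate $j$ to $x^+$ in the first member if $\epsilon=1$, and in the second if $\epsilon=-1$. Call the law of this pair $J_{j,\epsilon}$. Its difference is $\epsilon\ell e_j+z$.

By (B1), $|\X|\le1/\kappa$ and $P(X_T=x_T)\le\kappa^{-|B\cup R|}p(x)$. Summing the bounds of Lemma~\ref{lem:pairs} over the replaced coordinates gives
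\begin{equation}\label{eq:Jb}
J_{j,\epsilon}(x,x')\le\frac{\Lambda p(x)}{Nm},\qquad
\sum_{x'}J_{j,\epsilon}(x,x')\le\frac{\Lambda p(x)}m,\qquad
\max_{z_0}P(z=z_0)\le\frac\Lambda N.
\end{equation}
The first two bounds also hold with the two members exchanged. Define
\[
\nu_{j,\epsilon}(x,x')=\delta^{-1}J_{j,\epsilon}(x,x')\,\one\{\delta\le g^T(x-x')\le2\delta\}.
\]
To describe these measures, let
\[
f(t)=\delta^{-1}E_z\one\{|g^Tz-t|\le\delta/2\},\qquad
F(t)=\delta^{-1}E_z\big[z\,\one\{|g^Tz-t|\le\delta/2\}\big].
\]
These random functions are independent of $g_B$. Put $t_{j,\epsilon}=3\delta/2-\epsilon\ell g_j$. Then $\nu_{j,\epsilon}$ has total mass $f(t_{j,\epsilon})$ and first moment
\[
\bar z_{j,\epsilon}:=\int(x-x')\,d\nu_{j,\epsilon}=\epsilon\ell f(t_{j,\epsilon})e_j+F(t_{j,\epsilon}).
\]

\emph{Step 2: $f$ and $F$ are smooth in mean square.} Let $z'$ be an independent copy of $z$, and put
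\[
\psi_{z,z'}(t,t')=\delta^{-2}P_g(|g^Tz-t|\le\delta/2,\ |g^Tz'-t'|\le\delta/2).
\]
Then $E[f(t)f(t')]=E\psi_{z,z'}(t,t')$ and $E[F(t)^TF(t')]=E[z^Tz'\psi_{z,z'}(t,t')]$.

Call $(z,z')$ \emph{regular} if the covariance matrix of $(g^Tz,g^Tz')$ is at least $I_2/(4K)$. By Hoeffding's inequality on the block $R$, this fails with probability at most $Ce^{-cs}$. By (F2), irregular linearly independent pairs contribute at most $Cse^{-cs}$ to $E\psi$. By (F2), (F3) and \eqref{eq:Jb}, linearly dependent pairs contribute at most
\[
C\sqrt s\,\frac{\Lambda}{N\delta}+\Big(\frac\Lambda{N\delta}\Big)^2,
\]
where the last term covers $z=z'=0$. This is exponentially small, since $\Lambda/(N\delta)\le e^{-\gamma s/2}$. As $|z^Tz'|\le Cs$, we obtain, uniformly in $t,t'$,
\[
E[f(t)f(t')]=\Gamma_0(t,t')+O(e^{-cs}),\qquad E[F(t)^TF(t')]=\Gamma_1(t,t')+O(e^{-cs}),
\]
where $\Gamma_0$ and $\Gamma_1$ are the contributions of the regular pairs.

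For a regular pair, $\psi$ is an average of translates of a uniformly nondegenerate Gaussian density. So the partial derivatives of order at most six are bounded by $C$ for $\Gamma_0$, and by $Cs$ for $\Gamma_1$. Regularity is unchanged if $z$ or $z'$ changes sign. Hence $\Gamma_0$ is even and $\Gamma_1$ is odd in each argument.

Let $\theta=s^{-1/2}$ and $V=F(\theta)/\theta$. An even function satisfies $|\phi(t)-\phi(0)|\le t^2\|\phi''\|_\infty$. An odd function satisfies $|\phi(t)-t\phi(\theta)/\theta|\le(|t|^3+|t|\theta^2)\|\phi'''\|_\infty$. Applying these inequalities in both arguments gives
\begin{align}
E\{f(t)-f(0)\}^2&\le Ct^4+Ce^{-cs},\label{eq:f}\\
E\|F(t)-tV\|_2^2&\le Cs(t^6+s^{-3})+C(1+st^2)e^{-cs}.\label{eq:F}
\end{align}
Also $Ef(0)^2\le C$ and $E\|V\|_2^2\le Cs^2$.

By independence we may substitute $t=t_{j,\epsilon}$. We have $Et_{j,\epsilon}^4\le Cs^{-2}$, $Et_{j,\epsilon}^6\le Cs^{-3}$ and $\delta\le e^{-\gamma s}$. Summing \eqref{eq:f} and \eqref{eq:F} over $j$ and $\epsilon$ shows that $\max_{j,\epsilon}f(t_{j,\epsilon})=O_P(1)$ and
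\begin{equation}\label{eq:mean}
\sum_{j\in B,\ \epsilon=\pm1}\big\|\bar z_{j,\epsilon}-\epsilon\ell\{f(0)e_j-g_jV\}\big\|_2^2=O_P(1/s).
\end{equation}

\emph{Step 3: $f(0)$ is bounded away from zero in probability.} Let $\eta=s^{-1/4}$. By \eqref{eq:f},
\[
f(0)+o_P(1)=\frac1{2\eta}\int_{-\eta}^{\eta}f(t)\,dt\ge\frac1{2\eta}P_z(|g^Tz|\le\eta/2).
\]
The random variable $M^2=2E_z(g_T^Tz_T)^2$ has bounded mean, and $P_z(|g_T^Tz_T|\le M)\ge1/2$. Given $g$ and $z_T$, the sum $g_R^Tz_R$ has independent centered terms. Its variance tends to $\ell^2/(2K)$ in probability. By the Berry--Esseen theorem, its Kolmogorov distance from the normal law with that variance is $O_P(\sum_j|g_j|^3)=O_P(s^{-1/2})=o_P(\eta)$. Thus $f(0)\ge ce^{-CM^2}-o_P(1)$, as required.

\emph{Step 4: every direction is detected.} With probability tending to one, $1/2\le\|g\|_2\le2$ and $\|g_{I_1}\|_2\ge1/(2\sqrt K)$. Let $h\perp g$ be any unit vector, and put $c_K=1/(10K^{3/2})$. For at least one of the $K-1$ choices of $B$,
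\begin{equation}\label{eq:block}
\min_{\zeta\in\mathbb R}\|h_B-\zeta g_B\|_2\ge c_K.
\end{equation}
Indeed, suppose not, and let $\zeta_2,\dots,\zeta_K$ be the minimizers. Comparison on $I_1$ gives $|\zeta_k-\zeta_2|\le4\sqrt Kc_K$. Then $\|h-\zeta_2g\|_2\le K(1+8\sqrt K)c_K<1$, which contradicts $h\perp g$.

Take this $B$. Put $\zeta=h^TV/f(0)$, and choose $\epsilon_j$ so that $\epsilon_j(h_j-\zeta g_j)\le0$. By \eqref{eq:mean}, the vector $(h^T\bar z_{j,\epsilon_j})_{j\in B}$ is within $O_P(s^{-1/2})$ in Euclidean norm of
\[
\big(-\ell f(0)|h_j-\zeta g_j|\big)_{j\in B},
\]
uniformly in $h$. By \eqref{eq:block}, one of its entries is at most $-\{c_Kf(0)-o_P(1)\}/\sqrt s$.

By Step 3, the following therefore holds with probability tending to one. For every unit $h\perp g$, one of our measures $\nu$ has total mass at most $s$ and satisfies $\int h^T(x-x')\,d\nu\le-1/s$. Since $|h^T(x-x')|\le\ell\sqrt s\le s/2$, this implies
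\begin{equation}\label{eq:rev}
\nu\{h^T(x-x')\le-1/(2s^2)\}\ge s^{-2}.
\end{equation}

\emph{Step 5: the measures are spread over many profiles.} Let $\nu^{(1)},\nu^{(2)}$ be the marginals of $\nu=\nu_{j,\epsilon}$. All differences under $J_{j,\epsilon}$ have the same nonzero $j$th entry, so distinct differences are linearly independent. By (F2), \eqref{eq:Jb} and $N\delta\ge1$,
\[
E\nu^{(1)}(x)^2\le s\Big\{\sum_{x'}J_{j,\epsilon}(x,x')\Big\}^2+\frac{\sqrt s}\delta\sum_{x'}J_{j,\epsilon}(x,x')^2
\le\frac{2s\Lambda p(x)}m\sum_{x'}J_{j,\epsilon}(x,x').
\]
Hence $E\sum_x\nu^{(1)}(x)^2/p(x)\le2s\Lambda/m$, and the same holds for $\nu^{(2)}$. There are $O(s)$ measures in all. By Markov's inequality, with probability tending to one, all of them satisfy
\begin{equation}\label{eq:chi}
\sum_x\frac{\nu^{(i)}(x)^2}{p(x)}\le\frac{s^3\Lambda}m,\qquad i=1,2.
\end{equation}

\emph{Step 6: conclusion.} Write $\beta=\beta^*\cos\varphi+h\sin\varphi$, with a unit $h\perp g$ and $\varphi\in[0,\pi]$. Consider a pair of positive $\nu$-mass in the set in \eqref{eq:rev}. It satisfies $\delta/2\le\beta^{*T}(x-x')\le4\delta$. It also satisfies $\beta^T(x-x')\le0$. This is clear if $\cos\varphi\le0$. Otherwise $\sin\varphi\ge s^3\delta/\sqrt2$, and so $\beta^T(x-x')\le4\delta-s\delta/(2\sqrt2)\le0$.

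Thus $G(\beta^Tx)\le G(\beta^Tx')$, and at least one member of the pair belongs to
\[
\mathcal V=\{y:|\beta^{*T}y-G(\beta^Ty)|\ge\delta/4\}.
\]
By \eqref{eq:rev}, \eqref{eq:chi} and the Cauchy--Schwarz inequality,
\[
s^{-2}\le\nu^{(1)}(\mathcal V)+\nu^{(2)}(\mathcal V)\le2\{p(\mathcal V)s^3\Lambda/m\}^{1/2}.
\]
Therefore $p(\mathcal V)\ge m/(4s^7\Lambda)\ge e^{-\gamma s}m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Since $\gamma$ is arbitrary, it suffices to prove the bound $e^{3\gamma s}/N_n$. This is trivial if $N_n\le e^{3\gamma s}/2$. Otherwise let $N=N_n-1$, so that $N\ge e^{2\gamma s}$ and $n\,m(N)>N^2$. Put $\delta=e^{\gamma s}/N$ and $q_0=e^{-\gamma s}m(N)$.

Let $\Theta_s$ be the event of Lemma~\ref{lem:key}, intersected with $\{\min_{j\in S}|\beta_j^*|\ge\delta\}$. By (F2), $\mu(\Theta_s)\to1$. Fix $\beta^*\in\Theta_s$. Call $\beta\in\mathcal B$ \emph{bad} if $\|\beta\|_0\le s$ and $\|\beta-\beta^*\|_2\ge s^3\delta$. For every bad $\beta$ and every nondecreasing $G$,
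\begin{equation}\label{eq:pop}
P_X\{|\beta^{*T}X-G(\beta^TX)|\ge\delta/4\}\ge q_0.
\end{equation}
If $\beta$ is supported on $S$, this is Lemma~\ref{lem:key}. Otherwise $\beta_j=0$ for some $j\in S$. Given all the other covariates, $G(\beta^TX)$ is then fixed, while $\beta^{*T}X$ takes two values at least $\delta$ apart, each with probability at least $\kappa\ge q_0$.

We now pass to the sample. In the definition of $\Delta(\beta)$, we may restrict $G$ to take values in the convex hull of the range of $\beta^{*T}X$, which has length $O(\sqrt s)$. Round $G$ to the nearest multiple of $\delta/4$, obtaining a nondecreasing $G'$. The function $x\mapsto G'(\beta^Tx)$ is determined by a set of $s$ coordinates, a weak order on $\X^s$ and $O(\sqrt s/\delta)$ cut points. By (F1) and (B2), the logarithm of the number of these functions is at most
\[
s\log d+Cs^2+Cs^{3/2}/\delta\le N.
\]

Apply \eqref{eq:pop} to each such function arising from a bad $\beta$. By Chernoff's bound, at least $nq_0/2$ observations fall in the corresponding event, except with probability $e^{-nq_0/8}$. Since $nq_0\ge e^{\gamma s}N$, this holds for all the functions at once with probability tending to one. At these observations $|\beta^{*T}X_i-G(\beta^TX_i)|\ge\delta/8$. So every bad $\beta$ satisfies
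\[
\Delta(\beta)^2\ge nq_0\delta^2/128\ge e^{\gamma s}/128.
\]

By (B2), $\lambda/c_1=e^{o(s)}$. Theorem~\ref{thm:cs} now shows that, with probability tending to one, $\hat{\mathcal C}$ contains $\beta^*$ and no bad vector. In particular, $\hat\beta$ is $s$-sparse. Finally, $s^3\delta\le e^{3\gamma s}/N_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $N=N_n$ and $\delta=e^{-\gamma s/2}/N$. For a unit $\beta\in\mathbb R^s$, let
\[
\mathcal V=\{x_{(j)}:|\beta^T(x_{(j)}-x_{(i)})|\le\delta\text{ for some }i<j\}.
\]
Let $\mathcal Z$ consist of the $N$ differences with the largest positive weights $\omega_N$, or of all those with positive weight if there are fewer. Draw $\beta\sim\mu$. By (F2), with probability at least $1-\sqrt se^{-\gamma s/2}$, no $z\in\mathcal Z$ has $|\beta^Tz|\le\delta$. In that case
\[
p(\mathcal V)\le\sum_{j>N}p_j+\sum_{z\notin\mathcal Z}\omega_N(z)\one(|\beta^Tz|\le\delta).
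\]
The last sum has mean at most $\sqrt se^{-\gamma s/2}m(N)$. Hence $p(\mathcal V)\le2m(N)$ with probability tending to one. Call such a $\beta$ \emph{good}.

Fix a good $\beta$ and a unit $\beta'\in\mathbb R^s$ with $\|\beta'-\beta\|_2\le\delta/s$. Then $|(\beta-\beta')^Tx|\le\eta:=C\delta/\sqrt s$ for all profiles $x$. Under $\beta$, the profiles outside $\mathcal V$ have scores more than $\delta$ apart. Define $\psi(\beta'^Tx)=(\beta-\beta')^Tx$ for $x\notin\mathcal V$, interpolate linearly, and extend by constants. Then $|\psi|\le\eta$, and the slopes of $\psi$ are at most $2\eta/(\delta-2\eta)=o(1)$ in absolute value.

With $c_0=(c_1+c_2)/2$, both $Q_0(u)=c_0u$ and $Q_1(u)=c_0\{u+\psi(u)\}$ belong to $\mathcal Q$. The contrasts $Q_0(\beta^Tx)$ and $Q_1(\beta'^Tx)$ agree outside $\mathcal V$ and differ by at most $2c_0\eta$ on $\mathcal V$. The relative entropy between the two samples is therefore at most
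\[
Cn\,m(N)\eta^2\le CN^2\delta^2\to0.
\]

Put $\varepsilon=e^{-\gamma s}/N$ and $\phi(b)=\inf_{Q\in\mathcal Q}P_{b,Q}(\|\tilde\beta-b\|_2\le\varepsilon)$. By Pinsker's inequality, uniformly over these $\beta$ and $\beta'$,
\[
\phi(\beta')\le P_{\beta,Q_0}(\|\tilde\beta-\beta'\|_2\le\varepsilon)+o(1).
\]
Average over $\beta'$ uniform in the spherical cap of radius $\delta/s$ around $\beta$. Since $\varepsilon=o(\delta/s)$, any ball of radius $\varepsilon$ covers a vanishing fraction of this cap, so the average is $o(1)$. If $\beta\sim\mu$, then $\beta'\sim\mu$ by rotation invariance. Hence $\int\phi\,d\mu\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:id}]
Let $M=|\X-\X|>|\X|$. By (F2), with probability tending to one, $|\beta^{*T}z|\ge M^{-s}/s$ for all nonzero differences $z$. Every unit vector supported on $S$ and within $M^{-s}/s^2$ of $\beta^*$ then induces the same order, and so belongs to $\mathcal I$.

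Conversely, let $N=\lceil M^s/3\rceil\ge|\X|^s$. At least $(M^s-1)/2>N$ differences have positive weight, so $m(N)>0$. If $\beta\in\mathcal I$, then $\beta^{*T}x$ is a nondecreasing function of $\beta^Tx$. Lemma~\ref{lem:key} therefore gives $\|\beta-\beta^*\|_2<s^3e^{\gamma s}/N$ for each small $\gamma>0$.
\end{proof}

\subsection{Proofs of Section \ref{sec:iid}}

We use the method of types \citep[Chapter 11]{CT}. The type of a vector is the empirical distribution of its entries. There are polynomially many types, and a type $\tau$ is shared by between $e^{sH(\tau)-O(\log s)}$ and $e^{sH(\tau)}$ vectors. A profile of type $\tau$ has probability $e^{-sL(\tau)}$, where $L(\tau)=H(\tau)+\mathrm{KL}(\tau\|p_0)$ is linear in $\tau$.

\begin{proof}[Proof of Theorem \ref{thm:iid}]
For a symmetric joint law $J$ with marginal $\tau$, the objective in \eqref{eq:E} equals
\begin{equation}\label{eq:obj}
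L(\tau)-\min\{H(\tau),H(J)-r\}.
\end{equation}
Let $0<r'<r<r''$ and $N=\lceil e^{rs}\rceil$. We claim that
\begin{equation}\label{eq:sand}
e^{-s\mathcal E(r'')-o(s)}\le m(N)\le e^{-s\mathcal E(r')+o(s)}.
\end{equation}

\emph{Upper bound.} Fewer than $N$ profiles have a type of entropy below $r'$. So $\sum_{j>N}p_j$ is at most the total probability of the types with $H(\tau)\ge r'$. For each of these, the product law $\tau\times\tau$ shows that $\mathrm{KL}(\tau\|p_0)\ge\mathcal E(r')$. This bounds the first term of $m(N)$.

Likewise, fewer than $N$ differences have a type of entropy below $r'$. To bound the second term, we may delete these in place of the $N$ heaviest. Consider the remaining pairs $i<j\le N$ of a given joint type $J$, with marginals $\tau$ and $\tau'$. Let $\bar J$ be the average of $J$ and its transpose, and let $\bar\tau=(\tau+\tau')/2$. By concavity of entropy, $\bar J$ is feasible for $\mathcal E(r')$, and the number of these pairs is at most
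\[
\min\{e^{sH(J)},Ne^{sH(\tau)},Ne^{sH(\tau')}\}\le\min\{e^{sH(\bar J)},Ne^{sH(\bar\tau)}\}.
\]
Each pair contributes $p_j/N\le\sqrt{p_ip_j}/N=e^{-sL(\bar\tau)}/N$. By \eqref{eq:obj}, their total contribution is at most $e^{-s\mathcal E(r')}$. Summing over types gives the upper bound.

\emph{Lower bound.} We may assume $\mathcal E(r'')<\infty$. Approximate a minimizer $J$ by symmetric joint types $J_s$ with marginals $\tau_s\to\tau$. If at least a quarter of the profiles of type $\tau_s$ have index above $N$, the first term of $m(N)$ is at least $e^{-s\mathrm{KL}(\tau\|p_0)-o(s)}$, which suffices.

Otherwise, at least half of the pairs of type $J_s$ have both indices at most $N$. The difference of a uniformly chosen pair of type $J_s$ is uniform on a set of at least $e^{sr''-o(s)}$ nonzero vectors. So deleting $N$ differences and their negatives removes a vanishing fraction of the pairs. The second term of $m(N)$ is then at least $e^{s\{H(J)-L(\tau)-r\}-o(s)}$, which suffices by \eqref{eq:obj}. This proves \eqref{eq:sand}.

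If $0<r<\rho(a)$, choose $r''>r$ with $2r''+\mathcal E(r'')\le a$. Then $n\,m(N)>N^2$, and $N_n>N$ by monotonicity of $m$. If $r>\rho(a)$, choose $r'\in(\rho(a),r)$. Then $n\,m(N)\le N^2$, and $N_n\le N$. This proves the limit.

The objective in \eqref{eq:E} vanishes exactly when $\tau=p_0$ and $H(U'\mid U)\ge r$. Thus $\mathcal E(r)=0$ if and only if $r\le H(p_0)$, which gives (i). For (ii), let $\tilde p$ be the law of $\tilde U$. Expression \eqref{eq:obj} is at least
\[
r+L(\tau)-2H(\tau)=r-H_{1/2}+2\,\mathrm{KL}(\tau\|\tilde p).
\]
For $r\in[r_1,r_2]$, the law $\tilde p\times\tilde p$ is feasible and has value $r-H_{1/2}$. This gives (ii). Here $r_2>r_1$ because $\tilde U-\tilde U'$ is not independent of $\tilde U'$. Statement (iii) holds because an exchangeable pair can have a uniformly distributed difference.

For Table~\ref{tab:binary}, work in bits and let $t=P(U\ne U')$. Then $H(U-U')=h(t)+t$, and uniform marginals minimize \eqref{eq:obj} for each $t$. Hence
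\[
\mathcal E(r)=\min\{[r-h(t)]_+:h(t)+t\ge r\}.
\]
This equals $[r-1]_+$ for $r\le3/2$. It equals $t$ when $r=h(t)+t$ with $1/2\le t\le2/3$. The table follows from the definition of $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cal}]
Choose $r'$ with $(a+H_2)/3<r'<\min\{r,H(p_0),a/2\}$. Then $r'>H_2$. Put $t=e^{-r's}$ and $M=(nte^{-sH_2})^{1/2}$. For any $\beta\in\mathbb R^s$, define
\[
R_i(\beta)=\frac1n\sum_l\big[\sign\{\beta^T(X_i-X_l)\}-\sign\{\beta^{*T}(X_i-X_l)\}\big].
\]
With $u=\mathbf X\beta^*$, we have $(n-1)\{\hat C(\beta)-\hat C(\beta^*)\}=\langle u+\xi,R(\beta)\rangle$. We compare the ball of radius $e^{-rs}$ around $\beta^*$ with the point $\beta^\circ=(g+te_1)/\|g\|_2$. Since $\hat C$ is invariant under positive scaling, $\beta^\circ$ need not be normalized.

\emph{Upper bounds.} Let
\[
F_i(\theta)=n^{-1}\#\{l:X_l\ne X_i,\ |g^T(X_i-X_l)|\le s\theta\}.
\]
Suppose that $1/2\le\|g\|_2\le2$ and $\|\beta-\beta^*\|_2\le\theta$. Only the pairs counted in $F_i(\theta)$ can change sign. Symmetrizing over $i$ and $l$ gives
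\[
|R_i(\beta)|\le2F_i(\theta),\qquad -s\theta\sum_iF_i(\theta)\le\langle u,R(\beta)\rangle\le0.
\]
For distinct $i,l,l'$, the vectors $X_i-X_l$ and $X_i-X_{l'}$ are nonzero and parallel with probability at most $Ce^{-sH_2}$. Indeed, their ratio lies in a fixed finite set. Given this ratio and $X_i$, the profile $X_{l'}$ is an injective function of $X_l$, and Cauchy--Schwarz bounds the probability by $\sum_xp(x)^2=e^{-sH_2}$. Hence, by (F2),
\[
EF_i(\theta)\le2s^{3/2}\theta,\qquad EF_i(\theta)^2\le Cs^3\theta\,(n^{-1}+\theta+e^{-sH_2}).
\]
By (F1), $R(\beta)$ takes at most $(3n^2)^s$ values. Markov's inequality and a Gaussian union bound now give, with probability tending to one,
\[
\sup_{\|\beta-\beta^*\|_2\le e^{-rs}}\langle u+\xi,R(\beta)\rangle\le e^{o(s)}(ne^{-rs-sH_2})^{1/2},\qquad
\langle u,R(\beta^\circ)\rangle\ge-e^{o(s)}nt^2.
\]
Both bounds are exponentially smaller than $M$ in absolute value, since $r>r'$ and $3r'>a+H_2$.

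Given $g$ and the covariates, $\langle\xi,R(\beta^\circ)\rangle\ge\sigma\|R(\beta^\circ)\|_2$ with probability at least $0.15$. It therefore suffices to show that $\|R(\beta^\circ)\|_2\ge e^{-o(s)}M$ with probability bounded away from zero.

\emph{Lower bound on $\|R(\beta^\circ)\|_2$.} Let $\mathcal T$ be the set of profiles with first entry $x^+$ and probability at most $\exp\{-sH(p_0)+s^{2/3}\}$. Then $p(\mathcal T)\to p_0(x^+)$. Among the profiles with first entry $x^-$, let $\mathcal T'$ consist of those of the type that contributes most to $\sum_xp(x)^2$. Their common probability $p'$ satisfies
\[
p'\ge|\mathcal T'|p'^2\ge e^{-sH_2-o(s)}.
\]
By Chernoff's bound, with probability tending to one, every member of $\mathcal T'$ occurs at least $np'/2$ times in the sample. Define
\[
k(x)=\one(x\in\mathcal T)\,\frac{\#\{x'\in\mathcal T':0<g^T(x'-x)<t\}}{|\mathcal T'|}\in[0,1].
\]
If $X_i\in\mathcal T$, all the summands of $R_i(\beta^\circ)$ are nonnegative, and those counted by $k(X_i)$ equal $2$. So $R_i(\beta^\circ)\ge p'|\mathcal T'|k(X_i)$. Since $|\mathcal T'|k(X_i)$ is an integer,
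\begin{equation}\label{eq:R}
\|R(\beta^\circ)\|_2^2\ge p'^2|\mathcal T'|\sum_ik(X_i).
\end{equation}

Let $\bar k=\sum_xp(x)k(x)$. Each $g^T(x'-x)$ above has variance between $1/s$ and $\ell^2$, so $E_g\bar k\ge ct$. For the second moment, take two independent pairs $(x,x')$, with $x\sim p$ and $x'$ uniform on $\mathcal T'$. By Hoeffding's inequality, the Gram matrix of their differences is at least $csI_2$, except with probability $Ce^{-cs}$. Using (F2) for the exceptional pairs and (F3) for the parallel ones,
\[
E_g\bar k^2\le Ct^2+Cst^2e^{-cs}+C\sqrt s\,t\,e^{-sH(p_0)+s^{2/3}}\le C't^2,
\]
because $r'<H(p_0)$. By the Paley--Zygmund inequality, $\bar k\ge ct/2$ with probability bounded away from zero. Since $nt\to\infty$, Chernoff's bound then gives $\sum_ik(X_i)\ge n\bar k/2$ with conditional probability tending to one. By \eqref{eq:R}, $\|R(\beta^\circ)\|_2^2\ge e^{-o(s)}M^2$.
\end{proof}

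\end{document}
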